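# A Follower That Waits: The Value of Watching a Competitor's Cascade

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a company that knows its competitor's early adopters and must decide when to enter the market. It can launch together with the competitor, as in the two models of Carnes, Nagarajan, Wild and van Zuylen. Or it can watch the competitor's cascade for up to $T$ rounds and then target $k$ consumers, all at once. We show that on every undirected network with $n$ nodes, in both models, watching multiplies the expected number of customers by at most $O(T\log^2 n)$. Moreover, $O(\varepsilon^{-1}kT\log^2 n)$ consumers targeted at the start come within a factor $1+\varepsilon$ of the best such waiting policy. For $k\le n^{1-\Omega(1)}$ and $T$ up to a small power of $n$, we construct networks with non-uniform edge probabilities on which the gain is $\Omega((1+T/\log\log n)\log^2 n)$. In this range the worst-case value of watching is thus determined up to a factor $O(\log\log n)$, and for fixed $T$ it is $\Theta(\log^2 n)$.

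**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Competitive Influence Maximization, Adaptivity Gap, Percolation

## 1. INTRODUCTION

A product that spreads by word of mouth is commonly modeled as a random cascade on a social network, started from a few targeted consumers, or *seeds* [13]. When two products compete, each cascade takes consumers that the other might have reached. Carnes, Nagarajan, Wild and van Zuylen [5] studied this contest for a *follower*, a company that knows the seeds of its competitor, the *leader*. They proposed a distance-based model and a wave propagation model, and showed that in both a greedy algorithm approximates the follower's best response.

In these models the follower chooses second but does not start second. The two cascades begin together, so the follower knows where the leader's cascade starts but not where it will go. This suggests a question: how much could the follower gain by actually following? Waiting concedes a head start, but it reveals where the leader has been unlucky.

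Earlier work does not appear to address this. Bharathi et al. [3] analyzed best responses in a related model, and Lin and Lui [14] gave faster algorithms for the models of [5]. Budak et al. [4] optimized a campaign that starts after a given delay, and Zuo et al. [21] studied learning over repeated campaigns. A separate literature compares adaptive and non-adaptive seeding for a single product [11]. This *adaptivity gap* is at most 4 under myopic feedback [18], and it has been studied under richer feedback and under deadlines [6, 8, 9, 19, 20]. There a company learns only from seeds it has already paid for. Our follower observes an entire cascade before spending anything, and we will see that no constant bound holds.

In this paper we bound the value of waiting from above and below for a follower that launches once. We know of no earlier upper bound beyond the trivial $n/k$. The advantage might be expected to compound from round to round, since each round lets the follower select among opportunities that earlier luck has already enlarged. We show that it grows at most linearly.

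Section 2 recalls earlier results and summarizes ours, and Section 3 defines a delayed launch. Section 4 proves the upper bound, Section 5 constructs the networks on which waiting pays, and Section 6 lists open questions.

## 2. BACKGROUND

**Hill climbing:** In both models of [5], the follower's expected number of adopters is a monotone submodular function of its seed set. By [15], $j$ steps of greedy hill climbing therefore achieve at least a fraction $1-e^{-j/m}$ of the value of the best $m$ seeds.

**Barely supercritical cascades:** We use the following standard facts [1, 2], in which all constants are absolute. Let $0<\delta\le 1/10$, $N\ge100/\delta$ and $p=(1+\delta)/N$.

A Galton–Watson tree with $\mathrm{Bin}(N,p)$ offspring is infinite with probability $\theta=\Theta(\delta)$. Conditioned to be finite, it is a Galton–Watson tree with binomial offspring of mean $1-\Theta(\delta)$. The conditioned tree has expected size $O(1/\delta)$ and reaches generation $j$ with probability $O(1/j)$. Each further generation multiplies this probability by at most the mean, so
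$$\Pr[\text{the tree is finite and has height}\ge j]=O\big(\delta e^{-\Omega(\delta j)}\big)\quad\text{for } j\ge1/\delta. \tag{1}$$

In the random graph $G(N,p)$, the component of a given node has size $s$ with probability at most $\Pr[\mathrm{Bin}(N-1,1-(1-p)^s)=s-1]$. For $s\le\delta N/2$ this binomial has mean at least $(1+\delta/2)s$, so the Chernoff bound gives
$$\Pr[\text{the component has size } s]\le e^{-\delta^2s/9}. \tag{2}$$

**Our results:** Theorem 1 shows that watching for $T$ rounds is worth a factor $O(T\log^2n)$ at most, and that a larger budget can replace it. Theorem 2 makes this algorithmic. Theorem 3 gives the nearly matching lower bound, against a leader with a single seed.

The upper bound rests on a recursion for the moments of a seed's value conditioned on what the follower has seen. We borrow three ideas. Lemma 1 adapts the stable lotteries of Cheng et al. [7]. Lemma 3 is in the spirit of the satisfiability coding lemma [17]. Lemma 5 is a one-sided variant of the hybrid argument of O'Donnell, Saks, Schramm and Servedio [16], whose inequality was applied to percolation in [10, 12].

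## 3. MODELING A DELAYED LAUNCH

The network is an undirected graph $G=(V,E)$ with $n\ge2$ nodes and unit edge lengths. Each edge $e$ is *active* independently with probability $p_e$, and we put $p_{xy}=0$ for non-edges. Let $\omega$ be the set of active edges, and let $d$ denote distance along active edges. The leader sells product $B$ and seeds a known set $I_B$ at time 0. If it is unopposed, its adopters after $t$ rounds are
$$R_t=\{x: d(x,I_B)\le t\},\qquad R_{-1}=\emptyset .$$

### 3.1 Launching together

In [5] the follower seeds a set $S\subseteq V-I_B$ with product $A$ at time 0. In the distance-based model a node takes the product of a uniformly random nearest seed. In the wave propagation model it copies a uniformly random active neighbor that is one step closer to the seeds. Fix either model, and let $\mathrm{OPT}_m$ be the largest expected number of adopters of $A$ over all $S$ with $|S|\le m$.

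### 3.2 Waiting and watching

After $t$ rounds the follower sees the state of every edge with an endpoint in $R_{t-1}$, and so it knows $R_t$. Call this information $\mathcal F_t$. Conditioned on $\mathcal F_t$, the other edges are independent and keep their original probabilities.

To *launch at time $t$*, the follower seeds a set $S\subseteq V-R_t$. The chosen model then runs on $G-R_{t-1}$, with seeds $S$ for $A$ and $R_t-R_{t-1}$ for $B$. We use only two consequences:

- Node $u$ adopts $A$ if $t+d(u,S)<d(u,I_B)$.
- Node $u$ adopts $A$ only if some $v\in S$ *claims* it, meaning that $d(u,v)<\infty$ and $t+d(u,v)\le d(u,I_B)$.

Deleting $R_{t-1}$ does not affect these comparisons, because a shortest path from $v$ to a node that it claims avoids $R_{t-1}$.

A *waiting policy* chooses a stopping time $t\le T$ and launches then with at most $k$ seeds, chosen on the basis of $\mathcal F_t$. Let $\mathrm{WAIT}_{k,T}$ be the largest expected number of adopters of $A$ under such a policy. Clearly $\mathrm{WAIT}_{k,T}\ge\mathrm{OPT}_k$, with equality when $I_B=\emptyset$.

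## 4. AN UPPER BOUND ON THE VALUE OF WAITING

Throughout this section $L=\lceil6\ln n\rceil$.

**THEOREM 1.** *In either model, for every undirected network, every $I_B$, and all integers $T\ge1$ and $m\ge k\ge1$,*
$$\mathrm{WAIT}_{k,T}\le\Big(1+25\,TL^2\,\frac km\Big)\mathrm{OPT}_m .$$

PROOF. Both quantities are maxima of finitely many polynomials in the edge probabilities, so by continuity we may assume all $p_e<1$. Nothing changes after round $n$, so assume $T\le n$. If $m>n-|I_B|$, the follower can seed every available node and the claim is trivial. Otherwise
$$M:=\mathrm{OPT}_m/m\ge1 .$$
A deterministic policy that launches at time 0 earns at most $\mathrm{OPT}_m$. It therefore suffices to consider policies that always launch at a time $t\ge1$.

Let $S^*$ be the random set given by Lemma 1 below. For $X\subseteq V$ put
$$\alpha(X)=\Pr[X\cap(I_B\cup S^*)=\emptyset],$$
which is nonincreasing in $X$. Put $\varphi(u,y)=\alpha(\{x:d(u,x)\le d(u,y)\})$ if $d(u,y)<\infty$, and $\varphi(u,y)=0$ otherwise. Lemma 1 says that
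$$\sum_u\mathbb E\,\varphi(u,y)\le M\quad\text{for every } y\in V. \tag{3}$$
For a time $t\in\{1,\dots,T\}$ and a node $v$, define
$$A_u=\varphi(u,v)\,\mathbf 1[v\text{ claims }u\text{ at time }t],\qquad W_{t,v}=\sum_uA_u,\qquad Z_{t,v}=\mathbb E[W_{t,v}\mid\mathcal F_t].$$

If $v$ claims $u$, then $d(u,v)<d(u,I_B)$, and so
$$1\le A_u+\Pr[d(u,S^*)<d(u,I_B)\mid\omega].$$
Summed over $u$, the last term has expectation at most $\mathrm{OPT}_m$. The event that the policy seeds $v$ at time $t$ is determined by $\mathcal F_t$. Hence the policy earns at most
$$\mathrm{OPT}_m+k\,\mathbb E\max_{t,v}Z_{t,v}.$$
There are at most $n^2$ pairs $(t,v)$, and $Z_{t,v}\le n$. By Lemma 2 below, the expected maximum is at most $24MTL^2+1\le25MTL^2$. □

**THEOREM 2.** *In the setting of Theorem 1, let $0<\varepsilon<1/2$ and $m=\lceil25TL^2k/\varepsilon\rceil$. Hill climbing with a budget of $m\lceil\ln(1/\varepsilon)\rceil$ seeds, all placed at time 0, earns at least $(1-2\varepsilon)\mathrm{WAIT}_{k,T}$.*

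PROOF. By Section 2 it earns at least $(1-\varepsilon)\mathrm{OPT}_m$. By Theorem 1, $\mathrm{OPT}_m\ge\mathrm{WAIT}_{k,T}/(1+\varepsilon)$. □

As in [5, 13], estimating influence by sampling makes the algorithm polynomial, at an arbitrarily small additional loss.

### 4.1 A stable reference set

**LEMMA 1.** *There is a random set $S^*\subseteq V-I_B$ of size less than $m$, independent of $\omega$, such that for every $y\in V$,*
$$\sum_u\Pr[d(u,y)<d(u,I_B\cup S^*)]\le \mathrm{OPT}_m/m .$$

PROOF. The sum is zero for $y\in I_B$. By the minimax theorem, it suffices to meet the bound on average against each distribution of $y$ on $V-I_B$. Draw $y_1,\dots,y_m$ independently from that distribution, and take $y=y_m$ and $S^*=\{y_1,\dots,y_{m-1}\}$.

For given $u$ and $\omega$, at most one index $i$ has $y_i$ strictly closer to $u$ than $I_B$ and all the other samples. If there is such an index, then $u$ adopts $A$ when all $m$ samples are seeded at time 0. The bound follows by symmetry. □

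### 4.2 The conditional value of a seed

Fix $t$ and $v$, and write $W=W_{t,v}$ and $Z=Z_{t,v}$. Call an edge $\{x,y\}$ a *near miss* for $u$ if
$$d(x,I_B)\le T-1\quad\text{and}\quad d(x,I_B)+1+d(y,u)<d(u,I_B).$$
Such an edge is inactive, and it would have brought $B$ to $u$ sooner. Let $\Lambda_u$ be the sum of $p_e$ over the near misses for $u$.

**LEMMA 2.** *With $\lambda=24MTL^2$, we have $\Pr[Z\ge\lambda]\le n^{-3}$.*

PROOF. We use two estimates, proved in Lemmas 3 and 4:
$$\mathbb E\,e^{\Lambda_u/(2T)}\le2n^2, \tag{4}$$
$$\mathbb EZ^{r+1}\le M\,\mathbb EZ^r+2Mr\,\mathbb E\Big[Z^{r-1}\sum_uA_u\Lambda_u\Big]\quad\text{for integers } r\ge1. \tag{5}$$

Let $1\le r\le L$ and $\xi=2T(L+r\ln^+(Z/\lambda))$, where $\ln^+z=\ln\max(z,1)$. Since $s\le e^s$ for all real $s$,
$$\Lambda_u\le\xi+2Te^{(\Lambda_u-\xi)/(2T)}.$$
The variable $\xi$ is determined by $\mathcal F_t$. Also $\ln^+z\le z$, $A_u\le 1$ and $Z^{r-1}e^{-\xi/(2T)}\le\lambda^{r-1}n^{-6}$. With (4) these give
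$$\mathbb E\Big[Z^{r-1}\sum_uA_u\Lambda_u\Big]\le2TL\,\mathbb EZ^r+\frac{2Tr}{\lambda}\,\mathbb EZ^{r+1}+4T\lambda^{r-1}n^{-3}.$$
Substitute this in (5), and put $\mu_r=\mathbb E(Z/\lambda)^r$. Using $r\le L$ and $M\ge1$, we get
$$\mu_{r+1}\le\tfrac14\mu_r+\tfrac16\mu_{r+1}+\tfrac1{72}n^{-3}.$$
Thus $\mu_{r+1}\le\mu_r/3+n^{-3}/60$. By (3), $\mu_1\le M/\lambda\le1/3$. Therefore $\mu_L\le3^{-L}+n^{-3}/40\le n^{-3}$, and Markov's inequality completes the proof. □

**LEMMA 3.** *Inequality (4) holds for every node $u$.*

PROOF. Nodes of $I_B$ have no near misses, so let $u\notin I_B$. Fix a round $s\in\{0,\dots,T-1\}$ and a value $\Delta\in\{1,\dots,n-1,\infty\}$. Let $Y$ be the set of nodes joined to $u$ by an active path that avoids $R_s$ and has length less than $\Delta-s-1$.

Suppose $d(u,I_B)=\Delta$. Then no active path to $u$ of length less than $\Delta-s-1$ meets $R_s$. So the near misses with $d(x,I_B)=s$ are exactly the edges between $R_s-R_{s-1}$ and $Y$, and all of them are inactive.

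The set $Y$ is determined by $\mathcal F_s$ and the edges with no endpoint in $R_s$. Given these, the edges between $R_s-R_{s-1}$ and $Y$ are independent with their original probabilities. If these probabilities sum to at least $z$, all the edges are inactive with probability at most $e^{-z}$.

A union bound over $s$ and $\Delta$ gives $\Pr[\Lambda_u\ge Tz]\le n^2e^{-z}$. Integrating, $\mathbb E\,e^{\Lambda_u/(2T)}\le1+n^2$. □

### 4.3 The moment recursion

To prove (5), we show that weighting by $Z^r$ amounts to keeping the leader away from $r$ balls. We then show that this helps the follower only through near misses.

Write $R=R_{t-1}$. For $K\subseteq V-I_B$, let $R^K(\omega)$ be the set of nodes joined to $I_B$ by an active path of length at most $t-1$ that avoids $K$. It is nondecreasing in $\omega$ and does not depend on the edges meeting $K$. Let $\omega^K$ be $\omega$ with all edges between $R^K(\omega)$ and $K$ removed. In $\omega^K$ no path of length at most $t$ from $I_B$ meets $K$, so
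$$R(\omega^K)=R^K(\omega).$$

Let $K\subseteq X\subseteq V-I_B$. If $R^K(\omega)\cap X=\emptyset$, call an edge $e$ *critical* for $(K,X)$ when either

- (a) $e$ joins $R^K(\omega)$ to $K$, or
- (b) $R^K(\omega\cup\{e\})$ meets $X$.

If $R^K(\omega)$ meets $X$, no edge is critical. Edges of type (b) do not meet $K$, so the two types are disjoint. Let $\Gamma_{K,X}(\omega)$ be the sum of $p_e$ over critical edges. It depends only on the edges not meeting $K$.

Finally, the *search from $u$* is breadth-first search in a fixed order, starting with layer $0=\{u\}$. If the current layer contains $v$ or is empty, the search stops. Otherwise it *scans* the layer: it tests, one at a time, all untested edges of $G$ meeting that layer, and then moves to the next layer.

**LEMMA 4.** *Inequality (5) holds.*

PROOF. *Step 1: a formula for $Z$.* A *record* $\kappa$ is a possible transcript of a search, from any node, that stops at $v$. Let $K_\kappa$ be the union of its scanned layers, and let $X_\kappa$ be $K_\kappa$ together with its last layer. The record prescribes the states of exactly the edges meeting $K_\kappa$. Let $w_\kappa$ be its probability.

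Node $v$ claims $u$ exactly when the search from $u$ produces a record with $X_\kappa\cap R=\emptyset$. Let $J_\kappa$ indicate that $\kappa$ occurs and $X_\kappa\cap R=\emptyset$. Then $W=\sum_\kappa\alpha(X_\kappa)J_\kappa$. Define
$$\beta(K,R)=\prod_{x\in R,\;y\in K}(1-p_{xy})^{-1},\qquad\chi_\kappa=\mathbf 1[X_\kappa\cap R=\emptyset,\ K_\kappa\cap R_t=\emptyset]\;\beta(K_\kappa,R).$$

Suppose $X_\kappa\cap R=\emptyset$. Then $\kappa$ requires all edges between $K_\kappa$ and $R$ to be inactive, which holds exactly when $K_\kappa\cap R_t=\emptyset$. The other edges meeting $K_\kappa$ are not revealed by $\mathcal F_t$. Hence
$$\mathbb E[J_\kappa\mid\mathcal F_t,\ \text{edges not meeting }K_\kappa]=w_\kappa\chi_\kappa. \tag{6}$$
In particular $Z=\sum_\kappa a_\kappa\chi_\kappa$, where $a_\kappa=\alpha(X_\kappa)w_\kappa$. We discard records with $a_\kappa=0$, so that every $X_\kappa$ avoids $I_B$.

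*Step 2: a change of measure.* Fix records $\kappa_1,\dots,\kappa_r$, with sets $K_i$ and $X_i$. Put $K=\bigcup K_i$ and $X=\bigcup X_i$. For $U\subseteq V-K$ let
$$\psi(U)=\frac{\prod_i\beta(K_i,U)}{\beta(K,U)},\qquad g(\omega)=\psi(R^K(\omega))\,\mathbf 1[R^K(\omega)\cap X=\emptyset].$$
Every factor of the denominator of $\psi$ occurs in its numerator, so $\psi$ is nondecreasing in $U$.

Condition on the edges not meeting $K$. The event $K\cap R_t=\emptyset$ says that all edges between $R^K(\omega)$ and $K$ are inactive. It has probability $1/\beta(K,R^K(\omega))$, and given this event the configuration has the law of $\omega^K$. So for every function $\Phi$,
$$\mathbb E\Big[\Phi(\omega)\prod_i\chi_{\kappa_i}\Big]=\mathbb E[\Phi(\omega^K)\,g(\omega)]. \tag{7}$$
Taking $\Phi=W$ and applying Lemma 5 below,
$$\mathbb E\Big[W\prod_i\chi_{\kappa_i}\Big]\le M\,\mathbb E[g\,(1+2\Gamma_{K,X})].$$

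*Step 3: charging to near misses.* Suppose $g(\omega)>0$. For each $i$ and each edge $e$,
$$R^{K_i}(\omega^K)=R^K(\omega),\qquad R^{K_i}(\omega^K\cup\{e\})\supseteq R^K(\omega\cup\{e\}).$$
So an edge that is critical for $(K,X)$ in $\omega$ is critical for some $(K_i,X_i)$ in $\omega^K$. Write $\Gamma_\kappa=\Gamma_{K_\kappa,X_\kappa}$. Using (7) from right to left,
$$\mathbb E\Big[W\prod_i\chi_{\kappa_i}\Big]\le M\,\mathbb E\Big[\Big(1+2\sum_i\Gamma_{\kappa_i}\Big)\prod_i\chi_{\kappa_i}\Big].$$
Multiply by $\prod_ia_{\kappa_i}$ and sum over all $r$-tuples. Since $\mathbb E[WZ^r]=\mathbb EZ^{r+1}$,
$$\mathbb EZ^{r+1}\le M\,\mathbb EZ^r+2Mr\sum_\kappa a_\kappa\,\mathbb E[Z^{r-1}\chi_\kappa\Gamma_\kappa].$$
By (6), the last sum equals $\mathbb E[Z^{r-1}\sum_\kappa\alpha(X_\kappa)J_\kappa\Gamma_\kappa]$.

It remains to show that $\Gamma_\kappa\le\Lambda_u$ when $J_\kappa=1$ and $\kappa$ starts at $u$. Put $\ell=d(u,v)$, so that $d(u,I_B)\ge t+\ell$. Activating an edge of type (a) creates a path of length at most $t$ from $I_B$ to $K_\kappa$, whose nodes are within distance $\ell-1$ of $u$. Activating an edge of type (b) creates a path of length at most $t-1$ from $I_B$ to $X_\kappa$, whose nodes are within distance $\ell$ of $u$. In both cases the edge is a near miss for $u$. □

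**LEMMA 5.** *Let $K\subseteq X\subseteq V-I_B$, let $\psi\ge0$ be nondecreasing on subsets of $V-K$, and let $g(\omega)=\psi(R^K(\omega))\mathbf 1[R^K(\omega)\cap X=\emptyset]$. Then*
$$\mathbb E[g(\omega)W(\omega^K)]\le M\,\mathbb E[g\,(1+2\Gamma_{K,X})].$$

PROOF. Fix $u$. If the search from $u$ in $\omega$ tests $e$ while scanning layer $j$, let $D_e(\omega)$ be $\alpha$ of the union of layers $0,\dots,j$. If it never tests $e$, let $D_e(\omega)=0$. The function $D_e$ does not depend on the state of $e$, and $D_{\{x,y\}}\le\varphi(u,x)+\varphi(u,y)$. Also put $D_*=\varphi(u,v)$.

Let $\omega'$ be an independent copy of $\omega$. For $e\in E$, let $Q_e$ be the set of edges tested before $e$ by the search in $\omega$. If $e$ is never tested, or if $e=*$, let $Q_e$ be the set of all tested edges. Define two configurations:

- $\eta^e$ agrees with $\omega'$ on $Q_e$ and with $\omega$ elsewhere.
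- $\zeta^e$ agrees with $\omega$ on $Q_e$ and with $\omega'$ elsewhere.

The search in $\zeta^e$ recovers $Q_e$. So the map $(\omega,\omega')\mapsto(\eta^e,\zeta^e)$ is a bijection, and it preserves the probability of each pair. Hence $\eta^e$ and $\zeta^e$ are independent, each with the law of $\omega$. Moreover $D_e(\zeta^e)=D_e(\omega)$.

Let $C^a_e$ and $C^b_e$ indicate that $e$ is critical of type (a) and type (b). We claim that
$$g(\omega)A_u(\omega^K)\le g(\eta^*)D_*(\zeta^*)+\sum_{e\in E}g(\eta^e)D_e(\zeta^e)\Big(C^a_e(\eta^e)\mathbf 1[e\in\eta^e]+C^b_e(\eta^e)\mathbf 1[e\in\zeta^e]\Big). \tag{8}$$

Assume the left side is positive. The search in $\omega^K$ then stops at $v$, and its layers avoid $R^K(\omega)$. Let it test $e_1,\dots,e_q$ in this order. Let $\eta_i$ be $\omega$ with the states of $e_1,\dots,e_i$ taken from $\omega'$.

No tested edge has both endpoints in $R^K(\omega)$, so $R^K(\eta_i)\supseteq R^K(\omega)$ for all $i$. Thus $g(\eta_i)\ge g(\omega)$ whenever $R^K(\eta_i)$ avoids $X$. Look for the first $i$ such that $e_i\in\omega-\omega^K$ or $R^K(\eta_i)$ meets $X$.

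*Case 1: there is no such $i$.* The searches in $\omega$ and $\omega^K$ coincide. Then $\eta^*=\eta_q$ and $A_u(\omega^K)=D_*(\omega)$, so the first term of (8) suffices.

In the other two cases put $e=e_i$. The two searches agree until they test $e$, so $\eta^e=\eta_{i-1}$ and $g(\eta^e)\ge g(\omega)$. Since $\alpha$ is nonincreasing, $A_u(\omega^K)\le D_e(\omega)$.

*Case 2: $e\in\omega-\omega^K$.* Then $e$ joins $K$ to $R^K(\omega)\subseteq R^K(\eta^e)$, so it has type (a) in $\eta^e$. Also $e\in\eta^e$.

*Case 3: $R^K(\eta_i)$ meets $X$.* Since $R^K(\eta_{i-1})$ does not, step $i$ activated $e$. So $e$ has type (b) in $\eta^e$, and $e\in\omega'$, which means $e\in\zeta^e$.

This proves (8). Neither $gC^a_e$ nor $D_e$ depends on the state of $e$. Taking expectations therefore gives
$$\mathbb E[g(\omega)A_u(\omega^K)]\le\mathbb Eg\cdot\mathbb ED_*+\sum_ep_e\,\mathbb E[g\,(C^a_e+C^b_e)]\cdot\mathbb ED_e .$$
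Now sum over $u$. By (3), the terms $\mathbb ED_*$ sum to at most $M$, and for each $e$ the terms $\mathbb ED_e$ sum to at most $2M$. □

## 5. NETWORKS ON WHICH WAITING PAYS

**THEOREM 3.** *There is a constant $c>0$ with the following property. Let $n,k,T$ be positive integers with $\nu:=n/k\ge1/c$ and $T\le\nu^c$. Then there is an undirected network on $n$ nodes, with non-uniform edge probabilities and $|I_B|=1$, such that in both models and for every $m\ge1$,*
$$\mathrm{WAIT}_{k,T}\ge c\,\frac km\Big(1+\frac T{\ln\ln\nu}\Big)\ln^2\nu\cdot\mathrm{OPT}_m .$$

The construction needs a device that the leader triggers half the time but that a single seed rarely triggers. Let $I_B=\{b\}$. A *fuse* for a set $J$ of *terminals* consists of:

- a clique $Q$ on $N$ nodes, whose edges have probability $p$;
- an edge of probability $q$ from $b$ to each node of $Q$;
- for each $z\in Q$ and $u\in J$, a separate path from $z$ to $u$, called a *leg*. Its first edge has probability $\gamma$ and the others have probability 1.

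A leg is *live* if its first edge is active. A node $z\in Q$ *reaches* $u$ if its active component in $Q$ contains the start of a live leg to $u$. The fuse *hits* $u$ if some active neighbor of $b$ in $Q$ reaches $u$. It *fizzles* if, in the active subgraph on $Q\cup\{b\}$, every node connected to $b$ is within distance $T-1$ of $b$ and starts no live leg.

PROOF OF THEOREM 3. Let $h$ be a large integer. Lemma 6 below provides an integer $D\le T$ with $D=\Omega(1+T/\ln h)$, and fuses with a common $N\le(2^hD)^{20}$ for all $|J|\le2^hD$, such that:

- **(F1)** each terminal is hit with probability at least $1/2$;
- **(F2)** each node of $Q$ reaches each terminal with probability $O(1/D)$;
- **(F3)** the fuse fizzles with probability at least $1/2-1/h$.

*The network.* A *region* has $2^hD$ terminals and $h'=h+\lceil\log_2D\rceil$ levels. At level $i\le h$ the terminals are partitioned into blocks of size $2^iD$, nested as in a binary tree. At each level $i>h$ they form a single block. Put
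$$\ell=T+(h'+1)(N+1),\qquad\ell_i=\ell+i(N+1).$$
Each block at level $i$ has its own fuse, with legs of length $\ell_i$. A *center* is joined to every terminal by an always active leg of length $\ell_{h'+1}=2\ell-T$.

Let $P$ be the number of nodes of the region so far, and attach $P$ leaves to each terminal by edges of probability 1. The network consists of copies of this region, which share only $b$.

*Launching together.* We show that any one seed $y$ claims $O(1)$ terminals in expectation at time 0. It then claims $O(P)$ nodes in expectation, so $\mathrm{OPT}_m=O(mP)$.

A shortest path from $y$ to a claimed terminal $u$ avoids $b$, so it stays in one region. A terminal hit at level $i$ is within distance $N+\ell_i<\ell_{i+1}$ of $b$. There are three cases.

1. The path contains no whole leg. At most one terminal can be reached in this way.
2. The path contains two whole legs, or a whole leg of the center. Its length is at least $\ell_{h'+1}$, so no fuse hits $u$. By (F1), the expected number of such terminals is at most $2^hD\cdot2^{-h'}\le1$.
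3. The path contains exactly one whole leg, belonging to a fuse at level $i$. Then $y$ lies in the clique of this fuse or inside one of its legs. Let $z$ be $y$ itself or the clique end of that leg, respectively. Node $z$ reaches $u$, and none of the $i-1$ lower fuses of $u$ hits it. These events are independent, so the expected number of such terminals is at most $2^iD\cdot O(1/D)\cdot2^{-(i-1)}=O(1)$.

*Waiting.* Call a block *clear* if its fuse fizzles, and so do the fuses of all higher blocks containing it. The block at level $h$ is clear with probability at least $4^{-(h'-h+1)}$.

Define $s_0=1$ and $s_{j+1}=\lceil s_j+\sqrt{s_j}\rceil$. Then $s_{j+1}\le2s_j$, and by induction
$$(1+2j/5)^2\le s_j\le(j+1)^2 .$$
Suppose level $h-j$ has at least $s_j$ clear blocks, where $j\le h-2$. By (F3), the number of clear blocks one level down dominates $\mathrm{Bin}(2s_j,1/2-1/h)$. This variable has mean at least $s_j-2\sqrt{s_j}$ and variance $\Theta(s_j)$. So it is at least $s_{j+1}$ with probability at least an absolute constant $c_0>0$. For large $s_j$ this follows from the Berry–Esseen theorem, and for bounded $s_j$ it suffices that all trials succeed.

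Call a region *good* if it has at least $h^2/7$ clear blocks at level 1. Since $s_{h-1}\ge h^2/7$, a region is good with probability at least $\pi=4^{-(h'-h+1)}c_0^h$. Use $k$ groups of $\lceil1/\pi\rceil$ regions. Each group contains a good region with probability at least $1-1/e$.

At time $T$ the follower knows which fuses have fizzled. It seeds the center of one good region in each group that has one. Let $u$ be a terminal in a clear level-1 block of such a region. Every active path from $b$ to $u$ visits another terminal first, so
$$d(u,b)\ge2\ell_1>T+\ell_{h'+1}.$$
Hence $u$ and its leaves adopt $A$, and $\mathrm{WAIT}_{k,T}=\Omega(kh^2DP)$.

*Size.* The network has at most $1+k(2^hT)^C$ nodes, for an absolute constant $C\ge1$. Take $h=\lfloor(\log_2\nu)/(3C)\rfloor$. If $T\le\nu^{1/(3C)}$ and $\nu$ is large, this is at most $n$ nodes, and we pad with isolated nodes. The ratio of $\mathrm{WAIT}_{k,T}$ to $\mathrm{OPT}_m$ is $\Omega((k/m)h^2D)$, as required. □

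**LEMMA 6.** *For all sufficiently large $h$ and all $T\ge1$, there are integers $D\le T$ and $N\le(2^hD)^{20}$, with $D=\Omega(1+T/\ln h)$, such that every set of at most $2^hD$ terminals has a fuse on $N$ clique nodes satisfying (F1)–(F3). All constants are absolute.*

PROOF. Let $C_1$ be a large constant. If $T<10C_1\ln h$, take $D=N=1$, $q=1/2$ and $\gamma=1$. Otherwise put
$$D=\Big\lfloor\frac T{C_1\ln h}\Big\rfloor,\quad\delta=\frac1D,\quad H=2^hD,\quad N=H^{20},\quad p=\frac{1+\delta}N,\quad\gamma=N^{-1/2}.$$
Consider a forest of $\mathrm{Bin}(N,q)$ independent Galton–Watson trees as in Section 2. It is finite with probability $(1-q\theta)^N$. Choose $q$ to make this probability $1/2-1/(2h)$. Then $Nq=O(D)$.

Each of the following statements fails with probability $O(1/H)=O(\delta2^{-h})$.

1. Under the usual coupling, breadth-first search in $Q$ from the active neighbors of $b$ agrees with the forest until more than $N^{1/3}$ nodes are found. The same holds for a single node and a single tree. The failure probability is $O(N^{2/3}p)$.
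2. The forest has at most $N^{1/6}$ roots. If the forest, or the single tree, is finite, it has at most $N^{1/3}$ nodes. Both follow from Markov's inequality.
3. No active component of $Q$ has size between $N^{1/6}$ and $\delta N/2$. This follows from (2).
4. A given set of at most $N^{1/3}$ clique nodes starts no live leg, and a given set of at least $\delta N/2$ starts a live leg to a given terminal. The failure probabilities are at most $N^{1/3}H\gamma$ and $e^{-\gamma\delta N/2}$.

The legs are independent of the other edges, so the last statement applies to active components.

Outside these failures, an infinite forest means that $b$ is connected to more than $N^{1/3}$ nodes in at most $N^{1/6}$ components. One of these components then has more than $\delta N/2$ nodes, and the fuse hits the given terminal. This has probability at least $1/2+1/(2h)-O(1/H)$, which proves (F1).

Similarly, a given node reaches a terminal only if its tree is infinite or a failure occurs. This has probability at most $\theta+O(1/H)=O(1/D)$, which proves (F2).

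Finally, outside the failures, the fuse fizzles if the forest is finite and no tree has height $T-1$ or more. By (1), a finite tree of that height occurs with probability $O(Nq\,\delta e^{-\Omega(\delta T)})$. Since $\delta T\ge C_1\ln h$, this is at most $1/(4h)$ when $C_1$ is large. This proves (F3). □

## 6. CONCLUDING REMARKS

We compared a follower that launches together with the leader to one that first watches for up to $T$ rounds. In both models of [5], watching is worth at most a factor $O(T\log^2n)$ in sales, and a budget larger by the same factor compensates for it up to a constant. Within the range of Theorem 3, and for $k\le n^{1-\Omega(1)}$, neither factor can be improved by more than $O(\log\log n)$.

The upper bound also covers unlimited patience when cascades are short. If $R_T=R_{T-1}$ with probability at least $1-1/n$, then waiting beyond round $T$ adds at most one expected customer. So when the leader's cascade lasts polylogarithmically many rounds, the value of waiting is polylogarithmic.

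Three questions remain open. The first is to close the $\log\log n$ gap for growing $T$. The second is whether the bound survives when the follower may place seeds at several times and observe its own cascade; our proof uses a single launch. The third is how much waiting is worth on networks of bounded degree with a common edge probability.
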